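\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\M}{\mathsf{M}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Storage--Bandwidth Tradeoff\\ for Opportunistic Functional Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a storage system with opportunistic repair, a file can be read from any $k$ of $n$ nodes, and the number of helper nodes may change from one repair to the next. Aggarwal, Tian, Vaishampayan and Chen determined the storage--bandwidth tradeoff of such systems under functional repair, using minimum cuts in information flow graphs and the multicast theorem of network coding. We give a short, self-contained proof that uses neither. The code maintains a lower bound on the dimension spanned by each set of at most $k$ nodes, and restores it after a failure by choosing vectors greedily. The only tool needed is that a vector space over $\F_q$ is not a union of $q$ proper subspaces. Arbitrary helper sets and an unlimited number of repairs require no extra argument. For integer parameters, any finite field with at least $\sum_{s<k}\binom{n-1}{s}$ elements suffices; real parameters follow by scaling.
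\end{abstract}

\section{Introduction}

An erasure-coded storage system has to replace its failed nodes for as long as it operates, and every replacement consumes bandwidth. Dimakis {\em et al.} \cite{Dimakis} found the optimal tradeoff between this bandwidth and the storage per node when each repair uses $d$ helpers. Their result concerns functional repair, where the replacement need not hold the same data as the lost node. Aggarwal {\em et al.} \cite{ATVC} extended the tradeoff to opportunistic repair, where each repair may use any number of helpers from a prescribed set $D$. Their main theorem \cite[Theorem 1]{ATVC} is the subject of this paper.

The substantial half of the theorem is the existence of codes. In \cite{Dimakis} and \cite{ATVC}, the history of the system is recorded in an information flow graph, all cuts of this graph are bounded from below, and the linear multicast theorem \cite{ACLY,LYC,Jaggi} is applied. That theorem in turn rests on max-flow min-cut and on an algebraic construction. The outcome is a code for each finite graph, with a field-size bound that grows with the graph. For fixed $d$, Wu \cite{Wu} showed by a path-weaving argument that one field suffices for an unlimited number of repairs. Recently, Gao and Shum used signal flow graphs and gammoids to obtain such codes with the further property that the helpers do no computation, first for $d=n-1$ \cite{GS1}, and then for general $d$ with helpers selected by the code \cite{GS2}.

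A second line of work describes a linear code by the subspaces held at the nodes; see, for example, \cite{HP,Hollmann,Mital}. The work closest to ours is that of Hollmann and Poh \cite{HP}, who view a functional-repair code as a property of subspace arrangements that can be restored after each failure. For $k=d=n-1$ and one symbol per helper, their ``$(r,s)$-good'' arrangements are those in which the spans of nodes have dimensions equal to the partial sums of the cut-set bound, and they restore this property by means of MDS codes. Hollmann \cite{Hollmann} also treats $k=d=n-1$.

In this work, we take the same partial sums as lower bounds, and show that a greedy rule restores them for all parameters and all helper sets. The reason is the following. Suppose that a set $S$ of $s$ nodes, together with the data downloaded so far, spans less than is required of $s+1$ nodes. Then {\em every} helper outside $S$ has something new to send, because $S$ and that helper already meet the requirement. Thus no symbol from outside $S$ need be wasted, and counting these symbols gives exactly the terms of the tradeoff. Choosing each coding vector outside a list of subspaces is a familiar device in network coding \cite{LYC,Jaggi}. What is new here is that its success follows from the current state alone, with no reference to paths, flows or cuts. For the converse we use the failure pattern of \cite{Dimakis,ATVC} and a counting form of the standard chain-rule argument (see \cite{Shah} and \cite[Lemma 10]{GS2}), and claim no novelty.

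Section II describes the model and illustrates the idea on four nodes. Section III states the results, and Section IV concludes. Complete proofs are in the appendices.

\section{Background and System Model}

\subsection{Storage Systems with Opportunistic Repair}

Fix integers $1\le k<n$ and a nonempty set $D\subseteq\{k,\ldots,n-1\}$. A file of size $\M>0$ is encoded onto $n$ nodes, each of size $\alpha\ge 0$. Any node may fail, and several may be down at once. Failed nodes are replaced one at a time. For each repair, an arbitrary set of $d\in D$ live nodes is designated as helpers. Each helper sends a message of size $\beta_d\ge0$ computed from its content, and the newcomer stores a function of these messages. A {\em code} must allow the file to be decoded from any $k$ live nodes after any finite sequence of failures and repairs. As with a network code on a flow graph, the encoding and decoding maps may depend on the failures and helper sets seen so far.

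Sizes are measured in $q$-ary symbols. The file takes at least $q^{\M}$ values, and the alphabets of a node and of a message have at most $q^\alpha$ and $q^{\beta_d}$ elements. As usual, real parameters are understood up to scaling: $(\M,\alpha,(\beta_d)_{d\in D})$ is {\em achievable} if for each $\epsilon>0$ there is, for some $L>0$, a code with file size at least $L\M$, node size at most $L(\alpha+\epsilon)$, and message sizes at most $L(\beta_d+\epsilon)$.

\subsection{Linear Codes as Subspaces}

We use the standard description of linear codes, as in \cite{HP}. The file is a vector $u\in V=\F_q^{\M}$. A node {\em holds} a subspace $W\subseteq V$ if it stores the inner products of $u$ with a basis of $W$. This takes $\dim W$ symbols and lets the node compute $u\cdot y$ for every $y\in W$. To {\em send} $y$ means to transmit the single symbol $u\cdot y$. A newcomer can therefore hold any subspace, of dimension at most $\alpha$, of the span of the vectors sent to it. If node $j$ holds $W_j$, we write $W_S=\sum_{j\in S}W_j$, with $W_\emptyset=\{0\}$. The nodes in $S$ can decode the file when $W_S=V$.

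\subsection{Motivating Example with Four Nodes}

Let $n=4$, $k=2$, $D=\{2,3\}$, $\M=5$, $\alpha=3$, $\beta_2=2$ and $\beta_3=1$. Suppose that each node holds three dimensions, any two nodes span $V$, and node 4 fails. To decode together with node 1, the newcomer needs two dimensions beyond $W_1$. If the helpers are nodes 1 and 2, then node 2 can send both, since $W_1+W_2=V$. If all three survivors help, then node 2 sends a vector $y\notin W_1$. Whichever $y$ was chosen, node 3 has a vector outside the four-dimensional space $W_1+\langle y\rangle$, since $W_1+W_3=V$.

In both cases, all that matters is the number of symbols arriving from nodes other than node 1. The same symbols must of course serve nodes 2 and 3 as well, and this is the only point at which the field size enters.

\section{Results on Opportunistic Functional Repair}

For $0\le i<k$ and $0\le s\le k$, put
\begin{equation*}
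c_i=\min\Big(\alpha,\ \min_{d\in D}(d-i)\beta_d\Big),\qquad m_s=\sum_{i=0}^{s-1}c_i .
\end{equation*}
The first assertion below is \cite[Theorem 1]{ATVC}. Taking $|D|=1$ gives the tradeoff of \cite{Dimakis}.

\begin{theorem}\label{thm:main}
The parameters $(\M,\alpha,(\beta_d)_{d\in D})$ are achievable under functional repair if and only if
\begin{equation}\label{eq:main}
m_k=\sum_{i=0}^{k-1}\min\Big(\alpha,\ \min_{d\in D}(d-i)\beta_d\Big)\ \ge\ \M,
\end{equation}
and in that case they are achievable by linear codes. More precisely:
\begin{enumerate}
\item[(a)] If the parameters are integers satisfying \eqref{eq:main}, then a linear code with exactly these parameters exists over every field $\F_q$ with $q\ge N:=\sum_{s=0}^{k-1}\binom{n-1}{s}$.
\item[(b)] The parameters of every code, linear or not, satisfy \eqref{eq:main}.
\end{enumerate}
\end{theorem}
\begin{proof}
The code ensures that any $s\le k$ live nodes span at least $m_s$ dimensions at all times. Appendix \ref{app:main} contains the full argument.
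\end{proof}

The proof examines a single repair. It replaces the flow graph, the bound on all of its cuts, the max-flow min-cut theorem and the multicast theorem by one greedy step, which is used for the download, for the newcomer's storage and for the initial encoding. Since a repair restores the very property that it assumes, no separate argument is needed for an unlimited number of repairs.

The field size in (a) does not depend on $\M$, $\alpha$, $D$ or the $\beta_d$. In particular, $q=2^{n-1}$ always suffices, and gives codes that are linear over bits. For comparison, the sufficient field size of \cite{Wu}, as listed in \cite[Table I]{GS1}, is $\M\binom{n\alpha}{\M}$. In the special case $k=d=n-1$, the fields in \cite{HP,Hollmann} are much smaller than ours.

Aggarwal {\em et al.} also deduce from \eqref{eq:main} what it costs to support several values of $d$ \cite[Theorems 2 and 3]{ATVC}. For completeness we include these consequences, with a condensed version of their termwise comparison. For $\alpha\ge\M/k$, let $\beta_d^*$ be the least $\beta$ with $\sum_{i=0}^{k-1}\min(\alpha,(d-i)\beta)\ge\M$. This is the optimal message size when only $d$ is supported.

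\begin{theorem}[\cite{ATVC}]\label{thm:loss}
Let $\alpha\ge\M/k$ and $d_1=\max D$.
\begin{enumerate}
\item[(a)] If $\beta_{d_1}=\beta_{d_1}^*$, then \eqref{eq:main} holds if and only if $\beta_d\ge\frac{d_1-k+1}{d-k+1}\beta_{d_1}^*$ for all $d\in D$.
\item[(b)] If $|D|>1$, then the choice $\beta_d=\beta_d^*$ for all $d\in D$ satisfies \eqref{eq:main} if and only if $k=1$ or $\alpha\le\frac{\M(d_1-k+2)}{k(d_1-k+2)-1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:loss}.
\end{proof}

\section{Conclusions}

The functional-repair tradeoff, with a fixed or a varying number of helpers, follows from one dimension inequality and a greedy choice of vectors. The resulting code needs no knowledge of future failures. It does use the subspaces of all live nodes, which are independent of the file, and it tests each vector against up to $N$ subspaces, a number that can be exponential in $n$. We therefore make no claim of computational efficiency. The argument does not address exact repair, or repair without computation at the helpers.

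\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Achievability for Integer Parameters}

Padding the file with zeros, we may assume that $\M=m_k$. Call a family of nodes {\em good} if each holds a subspace of dimension at most $\alpha$ and
\begin{equation}\label{eq:good}
\dim W_S\ge m_{|S|}\quad\text{for every set $S$ of at most $k$ of the nodes.}
\end{equation}
Any $k$ nodes of a good family span $V$, and a family stays good when a node fails. It is thus enough to show how to add a node to a good family of at most $n-1$ nodes, both in a repair and in the initial encoding.

Fix such a family. From now on, $S$ denotes a set of fewer than $k$ of its nodes; there are at most $N\le q$ such sets. Say that a subspace $X\subseteq V$ {\em completes} $S$ if
\begin{equation*}
\dim(W_S+X)\ge m_{|S|+1}.
\end{equation*}
The enlarged family is good exactly when the new node holds a subspace of dimension at most $\alpha$ that completes every $S$.

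\begin{lemma}\label{lem:greedy}
Let $Y_1,\ldots,Y_t$ be a list of subspaces of $V$, with repetitions allowed, such that every $S$ is completed by at least $c_{|S|}$ entries of the list. Then there are vectors $y_1\in Y_1,\ldots,y_t\in Y_t$ whose span completes every $S$.
\end{lemma}

\begin{proof}
Choose the vectors in order. At step $i$, let $X=\langle y_1,\ldots,y_{i-1}\rangle$, and consider the sets $S$ that are completed by $Y_i$ but not by $X$. If there are none, take $y_i=0$. For each such $S$ we have $\dim(W_S+Y_i)>\dim(W_S+X)$, so $Y_i\cap(W_S+X)$ is a proper subspace of $Y_i$. These proper subspaces, at most $q$ in number, cover at most $1+q(|Y_i|/q-1)<|Y_i|$ vectors. Take $y_i\in Y_i$ outside all of them.

Suppose that the final span does not complete some $S$. Then no earlier span did, so $\dim(W_S+X)$ increased at every step $i$ at which $Y_i$ completes $S$. This dimension was initially at least $m_{|S|}$, by \eqref{eq:good}. Hence it is finally at least $m_{|S|}+c_{|S|}=m_{|S|+1}$, a contradiction.
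\end{proof}

{\em Download.} Given $d\in D$ helpers, list the subspace of each helper $\beta_d$ times. By \eqref{eq:good} applied to $S\cup\{j\}$, the subspace of every helper $j\notin S$ completes $S$. So $S$ is completed by at least $(d-|S|)\beta_d\ge c_{|S|}$ entries. Lemma \ref{lem:greedy} gives $\beta_d$ vectors for each helper to send, and the span $R$ of all these vectors completes every $S$.

{\em Storage.} List $R$ exactly $\alpha$ times. Since $\alpha\ge c_{|S|}$, Lemma \ref{lem:greedy} gives $\alpha$ vectors of $R$ whose span completes every $S$. The newcomer holds this span, and the enlarged family is good.

{\em Initial encoding.} The empty family is good. Add the $n$ nodes one at a time by the storage step with $R=V$. This space is available to the encoder, and it completes every $S$ because $\dim V=m_k$. This proves (a).

\subsection{Converse}

For $i=0,\ldots,k-1$ in turn, choose $d\in D$ minimizing $(d-i)\beta_d$, let node $i+1$ fail, and repair it from the helpers $\{1,\ldots,d+1\}\setminus\{i+1\}$. Let $Z_{i+1}$ be its new content. Once $Z_1,\ldots,Z_i$ are fixed, so are the messages of helpers $1,\ldots,i$, and $Z_{i+1}$ is determined by the other $d-i$ messages. As it also fits in one node, it can take at most $q^{\min(\alpha,(d-i)\beta_d)}=q^{c_i}$ values. Hence $(Z_1,\ldots,Z_k)$ takes at most $q^{m_k}$ values. These are the final contents of $k$ live nodes, so they determine the file, and $\M\le m_k$. This proves (b).

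\subsection{Real Parameters}

Suppose that \eqref{eq:main} holds, and let $L$ be a positive integer. With node size $\lceil L\alpha\rceil$ and message sizes $\lceil L\beta_d\rceil$, the sum in \eqref{eq:main} is an integer that is at least $L\M$. So (a) gives a linear code with file size $\lceil L\M\rceil$, and taking $L\ge1/\epsilon$ shows achievability. For rational parameters, a common denominator $L$ avoids all rounding. Conversely, if the parameters are achievable, then (b), divided by $L$, gives \eqref{eq:main} with $\alpha+\epsilon$ and $\beta_d+\epsilon$ in place of $\alpha$ and $\beta_d$. Now let $\epsilon\to0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}

Put $r_d=d-k+1$. Let $T_d(x)$ be the vector with entries $\min(\alpha,(1+j/r_d)x)$ for $0\le j<k$, and let $\sigma_d(x)$ be the sum of its entries. With $j=k-1-i$, condition \eqref{eq:main} says that the entrywise minimum of the vectors $T_d(r_d\beta_d)$, $d\in D$, has sum at least $\M$. On $[0,\alpha]$, the function $\sigma_d$ increases continuously and strictly from $0$ to $k\alpha$. So $x_d:=r_d\beta_d^*$ lies in $(0,\alpha]$, and $\sigma_d(x_d)=\M$. Write $x=x_{d_1}$ and $r=r_{d_1}$. Since $r_d\le r$, we have $T_d(x)\ge T_{d_1}(x)$ entrywise.

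(a) The vector $T_{d_1}(x)$ has sum exactly $\M$, so \eqref{eq:main} holds if and only if $T_d(r_d\beta_d)\ge T_{d_1}(x)$ for all $d\in D$. The entry $j=0$ shows that $r_d\beta_d\ge x$ is necessary for this. It is sufficient because $T_d(x)\ge T_{d_1}(x)$.

(b) By (a), the condition is that $x_d\ge x$ for all $d\in D$. This is equivalent to $\sigma_d(x)\le\M$, and hence to $T_d(x)=T_{d_1}(x)$. The entries $j=0$ always agree, which settles $k=1$. For $k\ge2$ and $d<d_1$, the entries at $j\ge1$ agree exactly when $(1+j/r)x\ge\alpha$. Thus all entries agree exactly when $x\ge z:=\alpha r/(r+1)$. Since $T_{d_1}(z)=(z,\alpha,\ldots,\alpha)$, this is equivalent to
\begin{equation*}
\M\ge\sigma_{d_1}(z)=\alpha\Big(k-\frac{1}{d_1-k+2}\Big),
\end{equation*}
which is the stated bound on $\alpha$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{Dimakis}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' {\em IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.

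\bibitem{ATVC}
V.~Aggarwal, C.~Tian, V.~A. Vaishampayan, and Y.-F.~R. Chen, ``Distributed data storage systems with opportunistic repair,'' arXiv:1311.4096, 2013; presented in part at IEEE INFOCOM 2014.

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' {\em IEEE Trans. Inf. Theory}, vol.~46, no.~4, 2000.

\bibitem{LYC}
S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear network coding,'' {\em IEEE Trans. Inf. Theory}, vol.~49, no.~2, 2003.

\bibitem{Jaggi}
S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' {\em IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.

\bibitem{Wu}
Y.~Wu, ``Existence and construction of capacity-achieving network codes for distributed storage,'' {\em IEEE J. Sel. Areas Commun.}, vol.~28, no.~2, 2010.

\bibitem{GS1}
M.~Gao and K.~W. Shum, ``Regenerating codes with minimal disk I/O cost achieving optimal tradeoff between storage and repair bandwidth,'' arXiv:2601.09300, 2026.

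\bibitem{GS2}
M.~Gao and K.~W. Shum, ``Access-optimal functional-repair regenerating codes,'' arXiv:2612.12948, 2026.

\bibitem{HP}
H.~D.~L. Hollmann and W.~Poh, ``Characterizations and construction methods for linear functional-repair storage codes,'' arXiv:1307.5583, 2013.

\bibitem{Hollmann}
H.~D.~L. Hollmann, ``A family of optimal linear functional-repair regenerating storage codes,'' {\em Entropy}, vol.~27, 2025.

\bibitem{Mital}
N.~Mital, K.~Kralevska, C.~Ling, and D.~G\"und\"uz, ``Practical functional regenerating codes for broadcast repair of multiple nodes,'' arXiv:1904.07273, 2019.

\bibitem{Shah}
N.~B. Shah, K.~V. Rashmi, P.~V. Kumar, and K.~Ramchandran, ``Distributed storage codes with repair-by-transfer and non-achievability of interior points on the storage-bandwidth tradeoff,'' {\em IEEE Trans. Inf. Theory}, vol.~58, no.~3, 2012.

\end{thebibliography}

\end{document}
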